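# Stable Splits Are Hard to Find

Claude

*Autonomous unpublished manuscript*

A split is stable if it has positive total weight on the quartets where it disagrees with any incompatible split. Bryant and Berry showed that stability is NP-hard to test, both for splits and for clusters, and yet every stable cluster of a similarity function appears in the average linkage tree. We ask whether some efficiently constructed tree likewise contains every stable split of a separation weighting. We prove that constructing such a tree is NP-hard, even when there is exactly one nontrivial stable split, and that deciding whether a nontrivial stable split exists is $\mathrm{P^{NP}}$-complete. Unless NP = RP, the difficulty persists for unweighted quartets, when the split wins every comparison by a constant factor and only 51% of the objects need be placed correctly. The problem takes polynomial time if the tree of stable splits has bounded degree at all but one node.

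*Key Words:* stable splits; quartets; compatibility; average linkage tree; computational complexity.

## 1. INTRODUCTION

A tree construction method can be useful even if we cannot check the groupings it returns. It may be enough to know that no well supported grouping has been left out. We study this kind of guarantee for the stable splits of Bryant and Berry [7].

Suppose that each quartet $uv|yz$ on a set $X$ has a weight, and that any two different quartets on the same four objects have weights summing to at most zero. Such a function $\omega$ is a **separation weighting**. A split $A|B$ is **stable** if

$$\omega(UV|YZ):=\sum_{u\in U,\ v\in V,\ y\in Y,\ z\in Z}\omega(uv|yz)>0 \tag{1}$$

for all partitions $A=U\uplus V$ and $B=Y\uplus Z$ into non-empty sets. The stable splits are the splits of a tree, which refines the Buneman tree [8], the refined Buneman tree, and the tree of clean splits. Stable clusters are the rooted counterpart.

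Bryant and Berry proved that constructing either the stable clusters or the stable splits is NP-hard. In both reductions the candidate is known from the start, and the difficulty lies in testing it. For a similarity function this is the only difficulty, because the average linkage tree contains every stable cluster [7, Theorem 2.4]. Guarantees of this type were developed further by Balcan, Blum, and Vempala [2], and stable clusters have recently been used in the axiomatic study of clustering [15].

It is therefore natural to ask whether we can efficiently construct a tree containing all the stable splits, if we allow it to contain other splits too. To our knowledge the question has not been considered. There is reason for hope, since of any two incompatible splits we can quickly name one that is not stable.

We show that the answer is no unless P = NP (Theorem 3.1). We then determine the exact complexity of the stable split method (Theorem 3.2), and show that the hardness depends neither on large weights, nor on near ties, nor on exact recovery (Theorem 3.3). Two simpler results come first. Theorem 2.1 gives a polynomial time algorithm when at most one node of the tree has large degree; our hard instances have just two internal nodes. Theorem 2.2 shows that the inequality behind the average linkage theorem has an intractable unrooted form, even for metrics. Table I collects the results. We do not settle the special case of Buneman's weighting of a dissimilarity (see Section 4).

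**TABLE I.** Complexity of Constructing a Tree That Contains All the Specified Groupings

| Input | Groupings | Complexity |
|---|---|---|
| Similarity function | Stable clusters | Polynomial [7] |
| Separation weighting; at most one node of degree $>d$ | Stable splits | $n^{O(d)}$ |
| Metric | Average-stable splits | NP-hard |
| Separation weighting; two internal nodes | Stable splits | NP-hard |
| Set of quartets | Splits stable with a fixed margin | Not polynomial unless NP = RP |

The closest known contrast between rooted and unrooted problems concerns compatibility, which is polynomial for triples [1] and NP-complete for quartets [18]. Deciding whether a quartet set determines a unique tree is also hard [5, 12]. Those results do not address stability, which requires a split to defeat each rival directly. Our question is nearer to that of Bilu and Linial [4], who asked whether an optimum becomes easy to find when it is promised to stand out from its competitors; see also [16].

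## 2. TREES CONTAINING THE STABLE SPLITS

### 2.1. *Definitions*

Put $n=|X|\ge4$. All weights are rational. Our quartets have four distinct elements; quartets with repetitions play no part in (1) and may be given weight zero. Two different quartets on the same four elements **conflict**. A split **displays** $uv|yz$ if $u,v$ lie on one side and $y,z$ on the other. It is **nontrivial** if both sides have at least two elements.

A **quartering** of $A|B$ is a choice of $U,V,Y,Z$ as in (1). It **counts** the quartets in that sum. Splits $A|B$ and $C|D$ are **incompatible** if

$$U=A\cap C,\quad V=A\cap D,\quad Y=B\cap C,\quad Z=B\cap D$$

are all non-empty. We call this the quartering **induced** by $C|D$. It counts exactly those quartets displayed by $A|B$ that conflict with quartets displayed by $C|D$, and

$$\omega(UV|YZ)+\omega(UY|VZ)\le0. \tag{2}$$

Pairwise compatible splits belong to a common tree [8], so there are at most $2n-3$ of them, of which at most $n-3$ are nontrivial. Trivial splits are vacuously stable. The tree of all stable splits is the **stable tree**, and a **covering tree** is any tree that refines it.

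### 2.2. *Construction When the Degrees Are Small*

LEMMA 2.1. *From any list of splits we can extract, in polynomial time, a compatible sublist containing every stable split in the list.*

*Proof.* While there are two incompatible splits, evaluate the two terms of (2). At least one is not positive, and we discard the corresponding split. ∎

Constructing a covering tree is thus equivalent to producing any list that includes the stable splits. The next algorithm assembles such a list from the leaves upwards, much as in the bounded degree methods of [6].

THEOREM 2.1. *If all but at most one of the nodes of the stable tree have degree at most $d$, then a covering tree can be constructed with $n^{O(d)}$ arithmetic operations.*

*Proof.* Begin with the list of trivial splits, and repeat the following round $n$ times. Add every split having a side that is a union of at most $d-1$ sides of splits in the current list, and then apply Lemma 2.1. There are fewer than $4n$ sides at the start of each round, which gives the time bound.

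Root the stable tree at a node of largest degree. Every other node has at most $d-1$ children, and stable splits are never discarded. By induction, the split above a node of height $h$ is in the list from round $h$ onwards. ∎

### 2.3. *The Averaged Four-Point Condition*

Two of our reductions start from quadratic functions

$$f(x)=\sum_{0\le i<j\le m}J_{ij}x_ix_j,\qquad x\in\{\pm1\}^m,\quad x_0:=1, \tag{3}$$

with integer coefficients. The following lemma is a routine variant of the results on unique optima in [13, 17].

LEMMA 2.2. (i) *It is NP-hard to find the maximiser of $f$, even when it is promised to be unique.* (ii) *It is $\mathrm{P^{NP}}$-hard to decide whether $f$ has a unique maximiser.*

*Proof.* Let $F$ be a Boolean formula in $\xi_1,\dots,\xi_k$. Krentel [13] proved that it is $\mathrm{P^{NP}}$-complete to decide whether $F$ is satisfiable with $\xi_k=1$ in its lexicographically largest satisfying assignment.

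Take a circuit of AND and NOT gates computing $o=F(\xi)$ and $c=o\wedge\xi_k$, with a 0/1 variable for each input and gate. Give a gate $z=a\wedge b$ the penalty $ab-2az-2bz+3z$, and a gate $z=\neg a$ the penalty $(a+z-1)^2$. Each penalty is zero if the gate is correct and at least one otherwise. Let $P$ be their sum, and put

$$h=2^ko+\sum_{i=1}^k2^{k-i}\xi_i-2^{k+1}P.$$

Correct evaluations of the circuit have distinct non-negative values of $h$, and all other assignments have negative values. So $h$ has a unique maximiser, which contains the largest satisfying assignment if there is one. For a new variable $\zeta$, the function $2h+c\zeta$ has a unique maximiser exactly when $c=1$ at the maximiser of $h$. Changing to $\pm1$ variables, scaling, and dropping a constant puts both functions in the form (3). ∎

The proof of [7, Theorem 2.4] uses only that a stable cluster $A$ satisfies $\bar s(U,V)>\bar s(V,Z)$ for $A=U\uplus V$ and $Z\subseteq X-A$, where the bar denotes an average. Accordingly, call a split **average-stable** for a dissimilarity $\delta$ if every quartering satisfies

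$$\bar\delta(U,Y)+\bar\delta(V,Z)-\bar\delta(U,V)-\bar\delta(Y,Z)>0. \tag{4}$$

Exchanging $V$ and $Y$ reverses the sign, so the average-stable splits are compatible.

THEOREM 2.2. *It is NP-hard to construct a tree containing all average-stable splits of a metric.*

*Proof.* We double each variable and place the two copies far apart, a device also used in [16]. Let $f$ have unique maximiser $x$. Put $X=\{0,\dots,m\}\times\{\pm1\}$, $M=\max|J_{ij}|$, $\Lambda=5n^2M$, and $C=\Lambda+2M$. Call $(i,1)$ and $(i,-1)$ opposite, and give them distance $C+\Lambda$. For $i<j$, give $(i,a)$ and $(j,b)$ distance $C-abJ_{ij}$. All these distances are within a factor of two, so $\delta$ is a metric.

Let $A=\{(i,x_i):0\le i\le m\}$, and take a quartering of $A|(X-A)$. The constant $C$ cancels in (4), and opposite pairs occur only in the first two terms. If one does occur, the left side is at least $\Lambda/n^2-4M>0$.

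Otherwise $Z$ is the set of opposites of $U$, and $Y$ is the set of opposites of $V$. Obtain $x'\ne x$ by changing the signs indexed by whichever of $U,V$ does not contain $(0,1)$. The left side of (4) is four times the average of $J_{ij}x_ix_j$ between $U$ and $V$, which is

$$\frac{2\,(f(x)-f(x'))}{|U||V|}>0.$$

Hence the split is average-stable. From any tree containing it we obtain $O(n)$ candidates for $x$, and we select the one maximising $f$. Now apply Lemma 2.2(i). ∎

## 3. A FAMILY OF HARD SEPARATION WEIGHTINGS

In Theorem 2.2, the opposite pairs ensure that only quarterings coming from another assignment $x'$ matter. This works because (4) scores a quartet separately against each of its two rivals. A separation weighting has just one weight for both comparisons, and we need another way to deal with the unwanted quarterings.

### 3.1. *Definitions*

Let $m\ge3$. A **window** is a three-element subset $g$ of $\{1,\dots,m\}$, and a **pattern** on $g$ is an element of $\{\pm1\}^g$. Some patterns on each window may be declared **forbidden**. A point $x\in\{\pm1\}^m$ is **feasible** if none of its restrictions $x_g$ is forbidden.

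Let $X_g$ be the set of 256 functions $\{\pm1\}^m\to\{\pm1\}$ that depend only on the coordinates in $g$. Our set of objects is $X=\bigcup_gX_g$, so $n=O(m^3)$. It includes the constant function $\pi_0=\mathbf 1$ and the coordinate functions $\pi_1,\dots,\pi_m$. Each point $x$ gives a split

$$S_x=A_x|B_x,\qquad A_x=\{\varphi:\varphi(x)=1\},\quad B_x=\{\varphi:\varphi(x)=-1\},$$

which separates every **opposite pair** $\varphi,-\varphi$. On each window this is the long code of Bellare, Goldreich, and Sudan [3].

The construction has two ingredients. Two functions in $X_g$ are **$p$-neighbours** if they differ at the pattern $p$ and at no other. A quartet $\varphi,\psi\,|\,\chi,\eta$ is a **guard** if, in some window, $\varphi,\psi$ are $p$-neighbours, $\chi,\eta$ are $p'$-neighbours, and either $p\ne p'$ or $p=p'$ is forbidden.

For $\varphi,\psi\in X_g$ put $\langle\varphi,\psi\rangle=\sum_p\varphi(p)\psi(p)$, summed over the eight patterns on $g$. For a quartet $q$ define the integer

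$$\kappa(q)=\sum\langle\varphi,\psi\rangle, \tag{5}$$

where the sum is over all triples $(g,\varphi,\psi)$ such that $\varphi,\psi\in X_g$ and $q=\varphi,\psi\,|\,{-\varphi},\chi$ for some $\chi\in X$. The fourth element $\chi$ need not lie in $X_g$.

LEMMA 3.1. (i) *If $x$ is feasible, then $S_x$ displays no quartet that conflicts with a guard.*

(ii) *On four elements containing no opposite pair, $\kappa$ vanishes. On four elements containing an opposite pair, the quartet keeping that pair together has $\kappa=0$, and the other two quartets have values summing to zero.*

*Proof.* (i) Otherwise $S_x$ separates $\varphi$ from $\psi$ and $\chi$ from $\eta$. Then $p=x_g=p'$, and this pattern is not forbidden.

(ii) In the cases where we claim $\kappa=0$, the sum (5) is empty. The map $(g,\varphi,\psi)\mapsto(g,-\varphi,\psi)$ matches the terms for the remaining two quartets and reverses their signs. ∎

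### 3.2. *Properties of the Quarterings*

Fix a feasible point $x$ and a quartering of $S_x$. Exchanging $U$ with $V$, or $Y$ with $Z$, does not change the quartets counted, so assume that $\mathbf1\in V$ and $-\mathbf1\in Z$. We describe the quartering by two functions $s,t:A_x\to\{\pm1\}$, where

$$s(\varphi)=-1\iff\varphi\in U,\qquad t(\varphi)=-1\iff-\varphi\in Y.$$

Both are non-constant, and $s(\mathbf1)=t(\mathbf1)=1$. For $x'\ne x$, the quartering induced by $S_{x'}$ has $s(\varphi)=t(\varphi)=\varphi(x')$.

Put $A_g=A_x\cap X_g$. This is a seven-dimensional cube, with 128 vertices and with neighbours as its edges. For each pattern $p$ let $e_p(\varphi)=\varphi(p)$ be the **evaluation** at $p$. On $A_g$ the evaluation at $x_g$ is the constant $1$, and the other seven evaluations are the coordinates of the cube. Define

$$E_g(s)=\sum_{\varphi,\psi\in A_g:\ s(\varphi)\ne s(\psi)}\langle\varphi,\psi\rangle,$$

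where the pairs are ordered. The next lemma is the familiar Fourier characterisation of Boolean functions of degree one.

LEMMA 3.2. *The number $E_g(s)$ is a non-negative integer. It is zero if and only if $s$ is an evaluation on $A_g$. The same holds for $t$.*

*Proof.* Using the dot product on $\mathbb R^{A_g}$,

$$E_g(s)=\frac12\sum_p\sum_{\varphi,\psi}e_p(\varphi)e_p(\psi)\bigl(1-s(\varphi)s(\psi)\bigr)=\frac12\Bigl(128^2-\sum_p(e_p\cdot s)^2\Bigr).$$

The $e_p$ are orthogonal, and they and $s$ have squared length 128. By Bessel's inequality $E_g(s)\ge0$, with equality exactly when $s=\sum_pc_pe_p$ for some coefficients $c_p$. In that case $\sum c_p^2=1$ and $\sum|c_p|=\max|s|=1$, so $s=\pm e_p$ for some $p$. The sign is positive because $s(\mathbf1)=1$. ∎

LEMMA 3.3. *Suppose that the quartering counts no guard.*

(i) *If $s$ and $t$ are both non-constant on $A_g$, then $s=t=e_p$ on $A_g$ for some pattern $p\ne x_g$ that is not forbidden.*

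(ii) *We have*

$$\kappa(UV|YZ)=|Y|\sum_gE_g(s)+|U|\sum_gE_g(t). \tag{6}$$

*Proof.* (i) Take any $p$-neighbours $\varphi,\psi\in A_g$ on which $s$ differs, and any $p'$-neighbours $\chi,\eta\in A_g$ on which $t$ differs. The quartet $\varphi,\psi\,|\,{-\chi},-\eta$ is counted, so it is not a guard. Hence $p=p'$, and this pattern is not forbidden. As the choices were arbitrary, both functions change only along edges in this one direction. Being non-constant and equal to $1$ at $\mathbf1$, they both equal $e_p$.

(ii) Let $n_t(\varphi)$ be the number of $\eta\in A_x$ with $t(\eta)\ne t(\varphi)$, and define $n_s$ similarly. For $\varphi,\psi,\eta\in A_x$, the quartet $\varphi,\psi\,|\,{-\varphi},-\eta$ is counted exactly when $s(\varphi)\ne s(\psi)$ and $t(\varphi)\ne t(\eta)$. The terms of (5) with window $g$ and with $\varphi,\psi\in A_x$ therefore contribute

$$T_g(s,t)=\sum_{\varphi,\psi\in A_g:\ s(\varphi)\ne s(\psi)}\langle\varphi,\psi\rangle\,n_t(\varphi). \tag{7}$$

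Since $\langle-\varphi,-\psi\rangle=\langle\varphi,\psi\rangle$, the terms with both functions in $B_x$ contribute $T_g(t,s)$. By symmetry it suffices to show that $T_g(s,t)=|Y|E_g(s)$.

If $s$ is constant on $A_g$, both sides vanish. If $t$ is constant on $A_g$, then $n_t=|Y|$ there and the equation follows. Otherwise $s=t=e_p$ on $A_g$ by (i). Every pair in (7) then has $n_t(\varphi)+n_t(\psi)=|A_x|$. Combining $(\varphi,\psi)$ with $(\psi,\varphi)$ gives $T_g(s,t)=\frac12|A_x|E_g(s)$, and $E_g(s)=0$ by Lemma 3.2. ∎

Write $|\kappa|(UV|YZ)$ for the sum of $|\kappa(q)|$ over the counted quartets.

LEMMA 3.4. *If the quartering counts no guard, then at least one of the following holds.*

(a) $\kappa(UV|YZ)>0$ *and* $\kappa(UV|YZ)\ge2^{-25}\,|\kappa|(UV|YZ)$.

(b) *There is a feasible point $x'\ne x$, and either $\kappa(UV|YZ)>0$ or the quartering is induced by $S_{x'}$.*

*Proof.* The functions $\ell_i=x_i\pi_i$ belong to $A_x$. Define points $x',x''$ by $x'_i=x_is(\ell_i)$ and $x''_i=x_it(\ell_i)$. If $x'_g\ne x_g$, then $s$ is non-constant on $A_g$. If $s=e_p$ on $A_g$, then $p=x'_g$. The same statements hold for $t$ and $x''$.

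Suppose first that $x'_i\ne x_i$ and $x''_j\ne x_j$ for some $i,j$. By Lemma 3.3(i), $x'_g=x''_g$ for every window containing $i$ and $j$. These windows cover all coordinates, so $x'=x''$. The same lemma shows that $x'_g$ is not forbidden whenever $x'_g\ne x_g$. Thus $x'$ is feasible. If $\kappa(UV|YZ)$ is not positive, then (6) and Lemma 3.2 make $s$ and $t$ evaluations on every window, necessarily at $x'_g$. This gives (b).

Otherwise we may assume, by the symmetry between $s$ and $t$, that $x''=x$. Let $G_s$ and $G_t$ be the numbers of windows on which $s$ and $t$, respectively, are non-constant. On no window is $t$ a non-constant evaluation, and each function with $t=-1$ lies in a window on which $t$ is non-constant. Hence

$$1\le G_t\le\sum_gE_g(t),\qquad |Y|\le128\,G_t. \tag{8}$$

In particular, (6) is positive.

If $s=e_p$ on $A_g$ with $p\ne x_g$, then $U$ contains the function that is $-1$ only at $p$. This function depends on all three coordinates of $g$, so it belongs to no other window. Therefore

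$$G_s\le|U|+\sum_gE_g(s). \tag{9}$$

By Lemma 3.3(i), $s$ and $t$ are never both non-constant on one window. So each term of $T_g(s,t)$ has absolute value at most $8|Y|$, and each term of $T_g(t,s)$ at most $8|U|$. Each sum has at most $128^2$ terms. Repeating the count that gave (7) with absolute values, and using (8) and (9), we obtain

$$\begin{aligned}|\kappa|(UV|YZ)&\le2^{17}\bigl(|Y|G_s+|U|G_t\bigr)\\&\le2^{17}\Bigl(|Y|\sum_gE_g(s)+129\,|U|G_t\Bigr)\le2^{25}\,\kappa(UV|YZ).\end{aligned}$$

This gives (a). ∎

### 3.3. *Construction of Covering Trees and Stable Splits*

THEOREM 3.1. *Given a quadratic function $f$ with $m\ge3$, we can construct in polynomial time a separation weighting with the following property. If $f$ has a unique maximiser $x$, then $S_x$ is the only nontrivial stable split; otherwise there is no nontrivial stable split.*

*Hence it is NP-hard to construct a covering tree, even when the stable tree is promised to have exactly two internal nodes.*

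*Proof.* Forbid no patterns, so that every point is feasible. For $0\le i<j\le m$ and $a,b\in\{\pm1\}$ put

$$\lambda(a\pi_i,b\pi_j\,|\,{-a\pi_i},-b\pi_j)=abJ_{ij},$$

and let $\lambda$ vanish on all other quartets. Let $\theta$ be the indicator function of the guards. With sums taken over all quartets, define

$$K_1=1+\sum|\lambda|,\qquad K_2=1+\sum|\lambda+K_1\kappa|,\qquad \omega_0=\lambda+K_1\kappa+K_2\theta.$$

Call a quartet **realised** if some $S_x$ displays it. This can be tested by examining at most twelve coordinates. Put $\omega=\omega_0$ on realised quartets, and $\omega=-1-\sum|\omega_0|$ on all others.

We first check that $\omega$ is a separation weighting. Let $q,q'$ conflict. If either is not realised, their weights have negative sum. If both are realised, then neither is a guard, by Lemma 3.1(i), and neither keeps an opposite pair together. Their values of $\kappa$ cancel by Lemma 3.1(ii), and their values of $\lambda$ cancel by definition.

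Next let $A|B$ be a nontrivial stable split with $\mathbf1\in A$. Every quartet it displays is counted by some quartering, and so must be realised. It follows that $A|B$ separates every opposite pair. Define $x$ by requiring $\ell_i=x_i\pi_i\in A$ for all $i$.

Suppose that $\alpha,\beta\in A\cap A_x$ are distinct, and that $\varphi\in X$ satisfies $\varphi\ge\min(\alpha,\beta)$ pointwise. Then $\varphi\in A$, since otherwise $A|B$ displays $\mathbf1,-\varphi\,|\,{-\alpha},-\beta$, which is not realised. For a window $g=\{i,j,k\}$, this first gives $\min(\ell_i,\ell_j)\in A$. A second application, to $\min(\ell_i,\ell_j)$ and $\ell_k$, gives $A_x\cap X_g\subseteq A$. Thus $A_x\subseteq A$. Both sets have $n/2$ elements, so $A|B=S_x$.

It remains to decide when $S_x$ is stable. A quartering that counts a guard has positive weight by the choice of $K_2$. One that counts no guard and has $\kappa(UV|YZ)>0$ has positive weight by the choice of $K_1$. By Lemma 3.4, every other quartering is induced by some $S_{x'}$.

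For any $x'\ne x$, the quartering induced by $S_{x'}$ counts no guard, by Lemma 3.1(i) applied to $x'$. It has $\kappa(UV|YZ)=0$ by (6). It counts $\ell_i,\ell_j\,|\,{-\ell_i},-\ell_j$ exactly when $x_ix_j\ne x'_ix'_j$, so its weight is

$$\sum_{i<j:\ x_ix_j\ne x'_ix'_j}J_{ij}x_ix_j=\frac{f(x)-f(x')}2.$$

Therefore $S_x$ is stable if and only if $x$ is the unique maximiser of $f$.

Given a covering tree, we recover the maximiser by comparing $f(y)$ over its splits of the form $S_y$. The last assertion now follows from Lemma 2.2(i). ∎

The definition places the existence of a nontrivial stable split in $\Sigma_2^{\mathrm P}$. It is a question about a Condorcet winner among exponentially many candidates, and such questions are not in general known to lie in $\mathrm{P^{NP}}$ [9]. Here the comparison between two candidates is bilinear in polynomially many coordinates, which lets us use the minimax theorem.

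THEOREM 3.2. *The stable tree of a separation weighting can be constructed in polynomial time with an NP oracle. Deciding whether a separation weighting has a nontrivial stable split is $\mathrm{P^{NP}}$-complete.*

*Proof.* Hardness follows from Theorem 3.1 and Lemma 2.2(ii).

For the algorithm, let $a(S)$ be the incidence vector of the quartets displayed by $S$. Define a skew-symmetric matrix $M$ by $M(q,q')=\omega(q)-\omega(q')$ if $q,q'$ conflict, and $M(q,q')=0$ otherwise. Then $a(S)^{\mathsf T}Ma(S')=0$ for compatible splits. If $S$ is stable and $S'$ is incompatible with it, then (2) gives

$$a(S)^{\mathsf T}Ma(S')=\omega(UV|YZ)-\omega(UY|VZ)>0. \tag{10}$$

We maintain a compatible set $\Sigma$ of nontrivial splits, initially empty, each of which is compatible with every stable split. Let $\mathcal F$ be the set of nontrivial splits outside $\Sigma$ that are compatible with all of $\Sigma$. Every nontrivial stable split lies in $\Sigma\cup\mathcal F$.

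If $\mathcal F$ is non-empty, let $P$ be the convex hull of $\{a(S):S\in\mathcal F\}$. A skew-symmetric game has value zero, so the polytope

$$P^*=\{y\in P:\ a(S)^{\mathsf T}My\le0\text{ for all }S\in\mathcal F\}$$

is non-empty.

We use two facts about rational polytopes defined by inequalities of polynomial bit length [10, Chap. 6]. Linear optimisation and separation are polynomially equivalent. Given either, a rational point of the polytope can be expressed as a convex combination of vertices in polynomial time.

The NP oracle lets us optimise over $P$ by binary search. We can therefore separate over $P^*$, find $y\in P^*$, and write $y=\sum_jc_ja(S_j)$ with $c_j>0$ and $S_j\in\mathcal F$. (The oracle also recovers a split from its incidence vector.)

If $S\in\mathcal F$ is stable, every term of $\sum_jc_j\,a(S)^{\mathsf T}Ma(S_j)$ is non-negative, while the sum is at most zero. By (10), $S$ is compatible with $S_1$. We may therefore add $S_1$ to $\Sigma$. After at most $n-3$ additions $\mathcal F$ is empty. One further oracle call for each member of $\Sigma$ identifies those that are stable. ∎

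### 3.4. *Unweighted Quartets and Approximate Recovery*

The preceding reduction uses large weights, and its stable split may win only narrowly. We now remove both features.

Let $Q$ be a set of quartets, no two in conflict. It defines a separation weighting with value $1$ on $Q$, value $-1$ on quartets conflicting with a member of $Q$, and value $0$ elsewhere. Given a quartering of a split, a member of $Q$ **supports** the split if it is counted, and **opposes** the split if it conflicts with a counted quartet.

A split is **$\gamma$-stable** if, for every quartering, the number of supporting members is greater than $\gamma$ times the number of opposing members. For $\gamma=1$ this is stability. We use the same terms for multisets of quartets, where conflicts are permitted. The **agreement** of two splits is the fraction of objects they place on corresponding sides, under the better of the two correspondences.

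THEOREM 3.3. *Let $\gamma=1+2^{-24}$ and fix $0<\varepsilon\le\frac12$. Suppose that some polynomial time algorithm, whenever $Q$ has a $\gamma$-stable split $S$ with sides of equal size, returns a list containing a split that has agreement at least $\frac12+\varepsilon$ with $S$. Then* NP = RP.

*Proof.* By the theorem of Valiant and Vazirani [19], it suffices to find in polynomial time the satisfying assignment $\xi\in\{0,1\}^k$ of any formula $F$ having exactly one.

Following Kumar and Sivakumar [14], we encode the assignment. There is a polynomial time computable binary code $\mathrm{Enc}$, of length $L$ polynomial in $k$, for which all messages whose codewords match a given word in at least $(\frac12+\frac\varepsilon2)L$ places can be listed in polynomial time [11].

Take a circuit of fan-in two computing $F(\xi)$ and $\mathrm{Enc}(\xi)$, with a separate gate for each code bit. Introduce a $\pm1$ coordinate for each input and gate. Forbid the patterns that violate a gate or make $F$ false. Exactly one point $x$ is feasible.

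*Step 1: a multiset of quartets.* Let $R$ contain $\max(\kappa(q),0)$ copies of each quartet $q$, say $W$ copies in all, together with $2W+1$ further copies of every guard. We claim that $S_x$ is $\gamma$-stable for $R$.

Guards never oppose $S_x$, by Lemma 3.1(i). A quartering that counts a guard therefore has at least $2W+1$ supporting members and at most $W$ opposing members. For any other quartering, let $r_+$ and $r_-$ be these two numbers. Lemma 3.1(ii) gives

$$r_+-r_-=\kappa(UV|YZ),\qquad r_++r_-=|\kappa|(UV|YZ).$$

Case (b) of Lemma 3.4 is impossible. So $r_+>r_-$, and $r_+-r_-\ge2^{-25}(r_++r_-)>2^{-24}r_-$. This proves the claim.

*Step 2: a set of quartets.* Replace each element of $X$ by a class of copies. Put $N=2|R|+2$ and $N'=\lceil nN/\varepsilon\rceil$. Use $N'$ copies for each of the $2L$ functions $\pm\pi_i$ with $i$ a code coordinate, and $N$ copies for every other element. Let $S$ be the split obtained from $S_x$. Its sides have equal size.

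For each member of $R$, put a corresponding quartet of copies into $Q$, using a different set of four copies each time. This is possible because $N^4\ge|R|$. Also include every quartet $uu'|yz$ in which $u,u'$ lie in one class and $y,z$ lie outside that class. No two members of $Q$ conflict, and quartets of the second kind never oppose $S$.

A quartering of $S$ that divides a class has at least $N-1>2|R|$ supporting members and at most $|R|$ opposing members. A quartering that divides no class has the same counts as in Step 1. Hence $S$ is $\gamma$-stable.

*Step 3: decoding.* Suppose that a split has agreement at least $\frac12+\varepsilon$ with $S$. At most $nN\le\varepsilon N'$ objects lie outside the large classes. So the two splits agree on a fraction at least $\frac12+\frac\varepsilon2$ of the $2LN'$ objects inside them.

Arrange these objects in $2N'$ rows, each containing one copy of $a\pi_i$ for every code coordinate $i$, with the sign $a$ fixed along the row. Some row has agreement at least $\frac12+\frac\varepsilon2$. The split defines a binary word along that row, and this word or its complement can be list decoded to obtain $\xi$. We try every returned split, every row, and both words, and test the resulting messages on $F$. ∎

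## 4. DISCUSSION

Stable splits are hard to locate as well as hard to test. Unless P = NP, no polynomial time method for combining weighted quartets can promise to retain every stable split. Nor can any polynomial time distance method promise to retain every split satisfying the averaged four-point condition. Theorems 2.1 and 3.1 locate the obstacle for separation weightings: one node of unbounded degree can be handled, and two cannot.

Two questions remain. The first concerns the particular weighting

$$\beta_\delta(ab|cd)=\tfrac12\bigl(\min\{\delta(a,c)+\delta(b,d),\ \delta(a,d)+\delta(b,c)\}-\delta(a,b)-\delta(c,d)\bigr),$$

which [7] uses to define the stable splits of a dissimilarity. These splits are average-stable, so covering them is a special case of both problems shown to be hard here. Neither reduction applies to this case. Theorem 2.1 handles it under the degree condition, but we do not know its complexity in general.

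The second concerns the margin in Theorem 3.3, which we have not tried to optimise. Does hardness hold for every constant $\gamma$? In particular, does it hold when no input quartet conflicts with a quartet displayed by the stable split?
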